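# On the Price of Local Mutual-Information Privacy: A General Lower Bound, with Exact Asymptotics for Histograms and Smooth Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users can protect their records by randomizing them before release. Agrawal and Aggarwal proposed to measure the resulting privacy loss by mutual information, and the information loss by $L_1$ error. This paper studies the best possible tradeoff between the two. Suppose that each of $N$ users leaks at most $\varepsilon$ nats, whatever her record and however she is questioned. We show that any such protocol, even a fully interactive one, can be simulated from a smaller unperturbed sample, up to a list of candidate transcripts.

It follows that every learning task with bounded loss requires $N\varepsilon\ge(1-o(1))\,n_0\ln(n_0\delta^2)$ to reach accuracy $\delta$, as $n_0\delta^2\to\infty$. Here $n_0$ is the number of unperturbed records needed for slightly weaker accuracy and confidence.

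For distribution reconstruction we obtain the exact asymptotic tradeoff. On a periodic Hölder ball of smoothness $s$ in dimension $d$, as $N$ and $N\varepsilon$ grow, the minimax loss is $1+o(1)$ times the minimax loss with $\min\{N,(2s+d)N\varepsilon/(d\ln(N\varepsilon))\}$ unperturbed records. For histograms with many bins we give a closed formula. A mixture of two uniform perturbations, tuned to the problem size, attains both optima. At a fixed privacy level, no fixed perturbing distribution comes within a constant factor of them.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, *Data Mining*

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A data miner usually wants to learn about a population, whereas a user wants to conceal a single record. Randomization tries to satisfy both. In the scheme of Agrawal and Srikant [3], a user with record $X$ reports $Z=X+Y$, where $Y$ has a known distribution, and the miner reconstructs the density $f$ of $X$. Agrawal and Aggarwal [2] introduced two metrics for such schemes:

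- The *privacy loss* is $1-e^{-I(X;Z)}$, where $I$ is mutual information in nats.
- The *information loss* of an estimate $\hat f$ is $\frac12E\|f-\hat f\|_1$.

They plotted one metric against the other for uniform and Gaussian perturbations. Their experiments leave the basic design questions open. What is the lowest such curve, and which perturbing distribution attains it? Can the miner do better by abandoning additive noise, or by questioning users repeatedly? What happens for other mining tasks?

Evfimievski, Gehrke and Srikant [15] observed that small mutual information permits rare but severe disclosures. Much of the later theory therefore concerns local differential privacy. In that model, optimal rates are known for smooth densities [8, 13], and sharp constants for finite alphabets [26]. Related bounds hold for messages of bounded length [4].

Three earlier results are closest to ours. Diakonikolas et al. [12] showed that learning an unstructured discrete distribution, with one record per machine, takes as much communication as sending the whole sample, up to a constant factor. Barnes and Özgür [5] bounded Fisher information by mutual information for parametric models with sub-Gaussian scores. Duchi and Rogers [14] obtained lower bounds for interactive private estimation in several parametric models. These arguments rely on the structure of the statistical model. We give a reduction which applies to every data distribution and can preserve leading constants.

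Sections 2 and 3 set up the two metrics. Section 4 derives the simulation algorithm, and Section 5 applies it to the tradeoff. Section 6 contains the conclusions.

### 1.1 Contributions of this paper

We call an unperturbed record *clear*. Our results concern independent, identically distributed records, and users who communicate only through the miner. They allow full interaction, which in local differential privacy can be exponentially more powerful than questioning each user once [19].

1. **Simulation (Theorem 4.1).** Let each user leak at most $\varepsilon$ nats, in the sense of Definition 2.1. For $T\ge e$ and $n\ge4T$, at most $N\varepsilon/\ln T+n$ clear records on average suffice to produce a list of $\exp O(1+N\varepsilon T/n)$ transcripts which probably contains the real one.

2. **A general lower bound (Theorem 5.1 and Corollary 5.1).** Consider any learning task with bounded loss. If it needs $n_0$ clear records at slightly relaxed accuracy and confidence, and $n_0\delta^2$ is large, then accuracy $\delta$ costs at least about $n_0\ln(n_0\delta^2)$ nats in total. The same holds for estimating any family of distributions in total variation, with the accuracy relaxed by a factor just above 3. The proof also gives general bounds for local differential privacy and for communication.

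3. **The exact tradeoff (Theorem 5.3).** For histograms with $K\to\infty$ bins, when $\varepsilon\le\ln K$ and $N\varepsilon/(K\ln K)\to\infty$, the minimax information loss is
$$(1+o(1))\sqrt{\frac{K\ln K}{2\pi N\varepsilon}}.$$
For periodic Hölder balls and similar classes, we determine the loss to a factor $1+o(1)$ in terms of the loss with clear records. We do not need to know the constant in the latter.

4. **The best perturbation (Corollary 5.2).** An additive mixture of two uniform distributions is asymptotically optimal for these classes. For additive noise and fixed $\varepsilon$, the answer is unchanged if privacy is measured at one bounded data density, as in [2]. Every fixed perturbing distribution with finite leakage is then suboptimal by an unbounded factor.

A logarithmic cost per record for finite alphabets already appears in [12]. The new points are that such a cost holds for all these tasks, and that subsampling is optimal in the leading constant for smooth densities.

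Our simulation runs in the opposite direction to that of Acharya, Canonne and Tyagi [1], who recover clear samples from short messages. Its reuse of one sample for many users is related to Blanc's analysis of subsampling queries [6]. Other borrowed tools are credited where they occur.

## 2. QUANTIFICATION OF PRIVACY UNDER INTERACTION

The records $X_1,\dots,X_N$ are drawn independently from a distribution $P$. A *protocol* runs for a bounded number of rounds. In each round the miner selects a user and sends her a query, which is a finite string. Her answer depends on her record, her private coins and her conversation so far. Records and answers take values in standard Borel spaces. The *transcript* consists of all messages and the miner's coins, and it determines the output.

An *interrogator* $\sigma$ is any randomized rule for questioning one user and deciding when to stop. A *reference* $Q$ is a rule for answering which uses no record.

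**Definition 2.1.** A protocol is *$\varepsilon$-private* if every user has a reference $Q$ with the following property. For every record $x$ and every interrogator, the conversation with the user holding $x$ has Kullback–Leibler divergence at most $\varepsilon$ from the conversation with $Q$.

This bounds the mutual information between record and conversation by $\varepsilon$, for every $P$. When each user answers once, the two conditions are equivalent by the redundancy–capacity theorem [17]. The definition thus requires the guarantee of [2] whatever the unknown distribution may be; compare [10]. By the chain rule, it also covers users who answer several queries whose capacities always sum to at most $\varepsilon$.

It is convenient to describe users by likelihood ratios. A *weight* is a nonnegative measurable function $\lambda$ of conversations such that
$$\int\lambda(w,q,z)\,Q(dz\mid w,q)=\lambda(w)$$
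for every unfinished conversation $w$ and query $q$. Its *mass* $|\lambda|$ is its value at the empty conversation. A weight of positive mass defines an answering rule, with conditional density $\lambda(w,q,z)/\lambda(w)$ relative to $Q$. If each user $i$ follows a weight $\lambda_i$, the transcript has density
$$\prod_{i=1}^N\frac{\lambda_i(w_i)}{|\lambda_i|}\tag{1}$$
relative to the run in which all users follow their references. Here $w_i$ is the conversation of user $i$. In particular, sums of weights correspond to mixtures of rules.

A user holding $x$ follows a weight $\ell_x$ of mass one. We write $E_\sigma$ for expectation over the conversation between $\sigma$ and $Q$, and put
$$\psi(u,y)=u\ln(u/y)-u+y\ge0.$$
Definition 2.1 then reads $E_\sigma\psi(\ell_x,1)\le\varepsilon$. We will use only two of its consequences.

**Definition 2.2.** Let $T\ge1$, $\rho>0$ and $0\le p\le\min(1,\rho)$. A protocol is *$(T,p,\rho)$-bounded* if every user has a reference such that, for all $x$ and $\sigma$,
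$$E_\sigma(\ell_x-T)_+\le p,\qquad E_\sigma(\sqrt{\ell_x}-1)^2\le\rho.$$

The second inequality always holds with $\rho=2$.

**LEMMA 2.1.** *(a) An $\varepsilon$-private protocol is $(T,\min\{1,\varepsilon/\ln T\},\varepsilon)$-bounded for every $T\ge e$.*

*(b) Let records lie in $[0,1]^d$. Suppose that $I(X_0;X_0+Y)\le\varepsilon$ for one variable $X_0$, independent of $Y$, with density at most $L_0$ on this cube. If $T'=T/(3^dL_0)>1$, then perturbation by $Y$ is $(T,p,2)$-bounded with $p=\min\{1,\varepsilon/\ln T'\}$. For fixed $X_0$ and $Y$, one can take $p=o(1/\ln T)$ as $T\to\infty$.*

PROOF. The tangent to $\psi(\cdot,1)$ at $T$, and the inequality $\ln u\ge2(1-u^{-1/2})$, give respectively
$$\psi(u,1)\ge(u-T)_+\ln T,\qquad \psi(u,1)\ge(\sqrt u-1)^2.\tag{2}$$
This proves (a).

For (b), let $W_x$ be the law of $x+Y$, and let $P_Z$ be the law of $X_0+Y$. Take $Q$ to be the law of $V+Y$, with $V$ uniform on $[-1,2]^d$. For $x,x'$ in the unit cube, the translate of $P_Z$ by $x-x'$ is at most $3^dL_0Q$. Hence
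$$\int(dW_x-T\,dQ)_+\le\int(dW_{x'}-T'dP_Z)_+.$$
Average over $x'$ distributed as $X_0$, and let $u=dW_{x'}/dP_Z$. By (2), the average is at most $E[\psi(u,1)\mathbf 1\{u>T'\}]/\ln T'$, where $E\psi(u,1)=I(X_0;X_0+Y)$. This gives the stated $p$, and dominated convergence gives the last claim. Letting $T\to\infty$ also shows that $W_x\ll Q$. ∎

**Example 1.** Let records lie in $[0,1]^d$. With probability $p$, let $Y$ be uniform on a centered cube of small side $h$. Otherwise let $Y$ be uniform on a centered cube of very large side $\Lambda$. As a reference, take the corresponding mixture of the uniform distributions on $[-h/2,1+h/2]^d$ and $[-\Lambda/2,1+\Lambda/2]^d$. By joint convexity of the divergence, this scheme is $\varepsilon$-private whenever
$$pd\ln(1+1/h)+d/\Lambda\le\varepsilon.\tag{3}$$
In effect, a fraction $p$ of the users disclose their records to precision $h$, and the others disclose almost nothing. ∎

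## 3. QUANTIFICATION OF INFORMATION LOSS

For a class $\mathcal F$ of densities on $[0,1)^d$, let $R(n)$ be the infimum of
$$\sup_{f\in\mathcal F}\tfrac12E\|f-\hat f\|_1$$
over density estimates based on $n$ clear records. Let $R(N,\varepsilon)$ be the infimum over all $\varepsilon$-private protocols with $N$ users. We round sample sizes without comment.

Any estimate $g$ with $\int g=1$ may be replaced by the density $g_+/\int g_+$ at no cost. Taking the positive part lowers the $L_1$ error by $\int g_-$, and normalizing raises it by at most that amount.

We consider two kinds of classes. The first is the model of [2]: the class $\mathcal H_K$ of densities which are constant on each of $K$ equal bins of $[0,1)$. For the second, we identify $[0,1)^d$ with the torus.

**Definition 3.1.** A class $\mathcal F$ is *regular of smoothness $s>0$* if it is convex, closed in $L_1$ and translation invariant, and there are constants $L,c>0$ such that:

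- every $f\in\mathcal F$ is at most $L$;
- for every $k\ge1$, every $f\in\mathcal F$ is within $Lk^{-s}$ in $L_1$ of a trigonometric polynomial of degree at most $k$ in each variable;
- $R(n)\ge cn^{-s/(2s+d)}$.

Every periodic Hölder ball of densities $\{f:\|f-1\|_{C^s}\le L'\}$ with $L'>0$ is regular. This follows from Jackson's theorem and the classical minimax lower bound (see [25]).

Both kinds of classes have the following property. Consider a sequence of classes and sample sizes $n$, with $K\to\infty$ and $\delta=\sqrt{K/n}\to0$. We say that the classes have *resolution $K$* if their densities are bounded by a constant $L$, and for every $\kappa>0$ there are a constant $C_\kappa$ and symmetric kernels $G$ with
$$\int G(x,y)\,dx=1,\quad\int|G(x,y)|\,dx\le C_\kappa,\quad|G|\le C_\kappa K,\quad\sup_{f\in\mathcal F}\|Gf-f\|_1\le\kappa\delta.\tag{4}$$
The kernel estimate $n^{-1}\sum_jG(x,X_j)$ then has variance at most $LC_\kappa^2\delta^2$ at every $x$. Its loss is therefore $O(\delta)$.

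For bounded histograms, let $G(x,y)=K$ if $x$ and $y$ share a bin, and $0$ otherwise. For a regular class, fix an even Schwartz function $V$ whose Fourier transform equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\Pi_k$ be convolution with the periodization of $k^dV(kx)$. It is uniformly bounded on $L_1$ and reproduces trigonometric polynomials of degree $k$, so
$$\|\Pi_kf-f\|_1\le Ck^{-s}\qquad(f\in\mathcal F).\tag{5}$$
Taking $k$ to be a large multiple of $K^{1/d}$ gives (4) whenever $K\asymp n^{d/(2s+d)}$.

**PROPOSITION 3.1.** *(a) Let $K\to\infty$ and $K/n\to0$. The empirical bin frequencies have loss at most $(1+o(1))\sqrt{K/(2\pi n)}$ on $\mathcal H_K$. For a fixed integer $L\ge2$, the minimax loss on $\{f\in\mathcal H_K:f\le L\}$ is at least $(1-o(1))\sqrt{(1-1/L)K/(2\pi n)}$.*

*(b) For a regular class, $R(n)\asymp n^{-s/(2s+d)}$. Moreover, $R(n)\le(1+2\eta+o(1))R((1+\eta)n)$ for every fixed $\eta>0$.*

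PROOF. See Appendix A. Part (a) is essentially known [16]. ∎

We will also need to choose a good density from a list. For arbitrary densities, such a choice can lose a factor of 3 in $L_1$ [7, 11]. At resolution $K$, the factor disappears for lists of subexponential length.

**LEMMA 3.1.** *Suppose that the classes have resolution $K$ at sample size $n$, and that $\ln M=o(K)$. Given densities $g_1,\dots,g_M$ and $n$ clear records from $f\in\mathcal F$, one can select $\hat g$ from the list so that*
$$E\|f-\hat g\|_1\le\min_j\|f-g_j\|_1+o(\delta),$$
*uniformly in $f$ and in the list.*

PROOF. See Appendix B. ∎

## 4. AN ALGORITHM FOR SIMULATING PRIVATE PROTOCOLS

Fix a $(T,p,\rho)$-bounded protocol and an integer $n\ge4T$. Put $t=T/n\le1/4$.

We split the behavior of each user into two parts. One part is used with probability $p$, and we simulate it with a fresh clear record. The other has likelihood ratio at most $T$, and we simulate it from a pool of $n$ records shared by all users.

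### 4.1 Derivation of the Simulation Algorithm

The split must be made before the queries are known. The following lemma allows this. It is a version of the coupling theorem of Lanzenberger and Maurer [20].

**LEMMA 4.1.** *Let $\lambda,\lambda'$ be weights, and let $0\le a\le\inf_\sigma E_\sigma\min(\lambda,\lambda')$. Then there is a weight $\nu\le\min(\lambda,\lambda')$ of mass $a$.*

PROOF. Put $v=\min(\lambda,\lambda')$ on conversations of maximal length. On shorter ones, define
$$v(w)=\inf_q\int v(w,q,z)\,Q(dz\mid w,q).$$
Backward induction gives $v\le\min(\lambda,\lambda')$. An interrogator who always asks a nearly minimizing query shows that $v(\emptyset)\ge a$. Now set $\nu(\emptyset)=a$ and
$$\nu(w,q,z)=\nu(w)\,\frac{v(w,q,z)}{\int v(w,q,z')\,Q(dz'\mid w,q)},$$
with value zero if the denominator vanishes. The denominator is at least $v(w)$. Forward induction therefore shows that $\nu\le v$ and that $\nu$ is a weight. ∎

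Since there are countably many queries, this construction is measurable in any parameters.

The constant $T$ is a weight, and $E_\sigma\min(\ell_x,T)\ge1-p$. Lemma 4.1 thus gives weights
$$\lambda_x\le\min(\ell_x,T),\qquad|\lambda_x|=1-p.$$
The remainder $\ell_x-\lambda_x$ is a weight of mass $p$. Since $(\sqrt{\ell_x}-\sqrt{\lambda_x})^2\le\ell_x-\lambda_x$, we have
$$E_\sigma(\sqrt{\lambda_x}-1)^2\le2\rho+2p\le4\rho.\tag{6}$$

Let $\lambda=\int\lambda_x\,P(dx)$. We estimate it from a pool of clear records $X'_1,\dots,X'_n$ by $\bar\lambda=n^{-1}\sum_j\lambda_{X'_j}$. This estimate may vanish where $\lambda$ does not, so it needs a correction.

By convexity, (6) also holds for $\bar\lambda$. Since $(1-4u)_+\le4(\sqrt u-1)^2$, we obtain $E_\sigma\min(1,4\bar\lambda)\ge1-16\rho$. Let $\nu\le\min(1,4\bar\lambda)$ be a weight of mass $(1-16\rho)_+$, and define
$$\hat\lambda=\bar\lambda+t(1-\nu).$$
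This is a weight. Because $4t\le1$, it satisfies
$$\hat\lambda\ge\max(\bar\lambda,t),\qquad|\hat\lambda|\le1-p+16\rho t.\tag{7}$$

### 4.2 Simulation Algorithm

1. Mark each user as *exposed*, independently with probability $p$. Read a clear record $X_i$ for each exposed user $i$.
2. Read one pool of $n$ further clear records. Use it to compute the weight $\hat\lambda$ of every unexposed user.
3. Run the protocol, with each exposed user following $\ell_{X_i}-\lambda_{X_i}$ and each unexposed user following her $\hat\lambda$.
4. Perform Step 3 a total of $M$ times, with the same marks and records but fresh coins. Output the $M$ transcripts.

The algorithm does not depend on $P$. We use it only to prove lower bounds, so its running time plays no role.

### 4.3 Properties of the Simulation Algorithm

The analysis rests on a scalar inequality.

**LEMMA 4.2.** *Let $\bar U$ be the average of $n$ independent copies of $U\in[0,T]$, and let $u=EU$. Then*
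$$E\,\psi(u,\max(\bar U,t))\le288\,t\,E(\sqrt U-1)^2.$$

PROOF. See Appendix C. ∎

The masses $p$ and $1-p$ do not depend on the record. By (1), we may therefore generate a real run by marking the users as in Step 1. An exposed user follows $\ell_{X_i}-\lambda_{X_i}$. An unexposed user, once her record is averaged out, follows $\lambda$.

Let $S$ consist of the marks, the exposed records and the pool. Let $\mu_S$ and $\hat\mu_S$ be the conditional laws of a real and a simulated transcript.

**PROPOSITION 4.1.** *For every $P$,*
$$E\,\mathrm{KL}(\mu_S\|\hat\mu_S)\le D:=1200\,N\rho T/n.$$

PROOF. We may assume $p<1$. The factors of exposed users in (1) cancel, so the log-likelihood ratio is a sum over unexposed users.

Fix a user. In the real run, the miner and the other users together form an interrogator $\sigma$, which is independent of the pool. On the event that our user is unexposed, her conversation has density $\lambda$ relative to the conversation between $\sigma$ and $Q$. Her contribution to the expected divergence is thus
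$$E\left[E_\sigma\Big(\lambda\ln\frac{\lambda}{\hat\lambda}\Big)+(1-p)\ln\frac{|\hat\lambda|}{1-p}\right],$$
where the outer expectation is over the pool.

By (7), the second term is at most $16\rho t$. Put $y=\max(\bar\lambda,t)$. Then $\hat\lambda\ge y$ and $E_\sigma(y-\lambda)\ge E_\sigma(\bar\lambda-\lambda)=0$. Hence the first term is at most $E_\sigma\psi(\lambda,y)$.

Exchange the two expectations and apply Lemma 4.2 at each conversation, with $U=\lambda_{X'_1}$. By (6), the contribution is at most $(288\cdot4+16)\rho t$. Summing over users proves the claim. ∎

**THEOREM 4.1.** *Consider a $(T,p,\rho)$-bounded protocol with $N$ users. Let $n\ge4T$ and $0<\zeta<1$. The simulation algorithm reads $\mathrm{Binomial}(N,p)+n$ clear records. There is a choice of $M$ with*
$$\ln M\le\frac{2400\,N\rho T/n+2}{\zeta}$$
*such that, for every $P$, the list can be coupled with a real run so as to contain the real transcript with probability at least $1-\zeta$.*

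PROOF. We use truncated rejection sampling, as in message compression [18]. Let $\Theta=e^{2D/\zeta}$ and $M=\lceil2\Theta/\zeta\rceil$. Then $\ln M\le(2D+2)/\zeta$.

Given $S$, put $r=d\mu_S/d\hat\mu_S$ and $a=\int\min(r,\Theta)\,d\hat\mu_S$. By (2) and Proposition 4.1,
$$E(1-a)\le D/\ln\Theta=\zeta/2.$$
For the analysis only, accept each entry of the list with probability $\min(r,\Theta)/\Theta$. By concavity in $a$, some entry is accepted with probability
$$1-(1-a/\Theta)^M\ge a(1-e^{-M/\Theta})\ge a(1-\zeta/2).$$
The sub-probability law of the first accepted entry therefore dominates the measure $(1-\zeta/2)\min(r,\Theta)\hat\mu_S$. So does $\mu_S$. We can thus make the real transcript equal to this entry with conditional probability at least $(1-\zeta/2)a$. Averaging over $S$ completes the proof. ∎

## 5. THE TRADEOFF BETWEEN PRIVACY AND INFORMATION LOSS

### 5.1 General Data Mining Tasks

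Let $P$ range over an arbitrary family of distributions. We consider two types of tasks.

- In a *learning task*, the output is a model $g$ with a loss $\phi(g,x)\in[0,1]$. Its error is $E_P\phi(g,X)$ minus a benchmark depending on $P$, such as the least expected loss in a hypothesis class. Put $a=1$.
- In an *estimation task*, the output is a distribution. Its error is its total variation distance from $P$. Put $a=3$.

In both cases, $n$ fresh records suffice to select one of $M$ candidates so that, with probability at least $1-\zeta$, its error is at most
$$a\cdot(\text{least error in the list})+C\sqrt{\ln(2M/\zeta)/n}.\tag{8}$$
For learning this is Hoeffding's inequality. For estimation it is the guarantee of the minimum distance estimate [11, Chapter 6].

**THEOREM 5.1.** *For every $\eta\in(0,1/2)$ there is $c>0$, depending only on $\eta$, with the following property. Suppose that a $(T,p,\rho)$-bounded protocol has error at most $\delta\in(0,1]$ with probability at least $1-\beta$, for every $P$ in the family. Let $n_0$ be the least number of clear records which guarantees error at most $(a+\eta)\delta$ with probability at least $1-\beta-\eta$. Put $K=n_0\delta^2$. If $T\le cK$, then*
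$$Np\ge(1-\eta)\,n_0\qquad\text{or}\qquad N\rho T\ge c\,n_0K.$$

PROOF. Suppose that both inequalities fail. Let $n=\lfloor\eta n_0/4\rfloor$ and $\zeta=\eta/3$. Since $1\le T\le cK\le cn_0$, a small $c$ ensures that $n\ge4T$ and $n_0/n^2\le\zeta$.

Run the simulation, and give up if more than $Np+n$ users are exposed. By Chebyshev's inequality, this has probability at most $\zeta$. By Theorem 4.1, we have $\ln(2M/\zeta)\le C_\eta cK$, and the list contains an output of error at most $\delta$ except with probability $\beta+\zeta$.

Select from the list with $n$ further records. The last term of (8) is at most $C'_\eta\sqrt c\,\delta$, which is at most $\eta\delta$ for small $c$. We have reached error $(a+\eta)\delta$ with failure probability at most $\beta+\eta$. The number of clear records used is at most $(1-\eta)n_0+3n<n_0$, a contradiction. ∎

**COROLLARY 5.1.** *Let a protocol solve a task as in Theorem 5.1, and suppose that $K=n_0\delta^2$ exceeds a constant depending only on $\eta$. Then, with $c,c'>0$ depending only on $\eta$:*

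*(a) If the protocol is $\varepsilon$-private, then $N\varepsilon\ge(1-2\eta)\,n_0\ln K$.*

*(b) If each user's conversation is $\alpha$-differentially private against every interrogator, with $0<\alpha\le1$, then $N\ge c'n_0K/\alpha^2$.*

*(c) If each user gives at most $b$ one-bit answers, with $2^b\le cK$, then $N\ge c'n_0K/2^b$.*

PROOF. For (a), apply Lemma 2.1 with $T=K^{1-\eta}$. The first alternative of Theorem 5.1 gives $N\varepsilon\ge(1-\eta)^2n_0\ln K$. The second gives $N\varepsilon\ge cn_0K^\eta\ge n_0\ln K$.

For (b), let the reference be the user holding some fixed record. Then $e^{-\alpha}\le\ell_x\le e^\alpha$, and the protocol is $(e,0,\alpha^2)$-bounded. For (c), let the reference answer with fair bits. The protocol is then $(2^b,0,2)$-bounded. ∎

For example, agnostic learning of any class of large VC dimension $v$ has $n_0\asymp v/\delta^2$, for small $\delta$ and a small constant failure probability. It therefore costs $\Omega(v\ln v/\delta^2)$ nats.

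**OBSERVATION 5.1.** *Disclosures of the kind described in [15] can be avoided only at a polynomial cost in $K$.* Indeed, take $\rho=2$ and $T=K^{1-\eta}$, with $K$ large, and suppose that $N<cn_0K^\eta/2$. Whatever the references, the probability that a conversation has likelihood ratio above $K^{1-\eta}$ is then at least $(1-\eta)n_0/N$, in the worst case over users, records and interrogators.

Part (a) of the corollary does need privacy for all records. Suppose that $P$ puts mass $1-10\delta$ on one known symbol and the rest on $v=\delta^{-4}$ others. Then $n_0\asymp v/\delta$ for estimation. Yet full disclosure by $O(v/\delta)$ users leaks only $O(v\ln v)$ nats on average under $P$.

### 5.2 Distribution Reconstruction

For our density classes, Lemma 3.1 removes the factor $a=3$.

**THEOREM 5.2.** *Suppose that the classes have resolution $K$ at sample size $n$, and let $\delta=\sqrt{K/n}$. Consider $(T,p,\rho)$-bounded protocols with*
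$$n\ge4T,\qquad Np=O(n),\qquad N\rho T/n=o(K).$$
*Their worst-case information loss is at least $R(\lceil Np\rceil+4n)-o(\delta)$.*

PROOF. Apply Theorem 4.1 with $\zeta\to0$ so slowly that $\ln M=o(K)$. If more than $Np+n$ users are exposed, which has probability $o(1)$, use an empty list. Convert the transcripts into densities, and add a kernel estimate $g_0$ computed from $n$ fresh records. Select from this list by Lemma 3.1, using $n$ more records.

Under the coupling, the real output is missing from the list with probability $o(1)$. The estimate $g_0$ is independent of this event and has loss $O(\delta)$. Hence the expected least error in the list exceeds that of the protocol by at most $o(\delta)$. Selection adds another $o(\delta)$. These bounds are uniform in $f$, and we have used at most $\lceil Np\rceil+4n$ clear records. ∎

**THEOREM 5.3.** *(a) For $\mathcal H_K$, let $m=\min\{N,\,N\varepsilon/\ln K\}$. If $K\to\infty$ and $K/m\to0$, then*
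$$R(N,\varepsilon)=(1+o(1))\sqrt{\frac{K}{2\pi m}}.$$

*(b) For a fixed regular class of smoothness $s$ in dimension $d$, let*
$$m=\min\left\{N,\ \frac{2s+d}{d}\cdot\frac{N\varepsilon}{\ln(N\varepsilon)}\right\}.$$
*If $N\to\infty$ and $N\varepsilon\to\infty$, then*
$$R(N,\varepsilon)=(1+o(1))\,R(m).$$

*In both cases $\varepsilon$ may vary with $N$, and the additive perturbation of Example 1 attains the optimum asymptotically.*

PROOF. In case (b), put $K=m^{d/(2s+d)}$. In both cases $m\ln K\le N\varepsilon$ eventually, and $m\ln K=(1+o(1))N\varepsilon$ when $m<N$. Fix $0<\eta<1/4$.

*Lower bound.* In case (a), restrict first to histograms bounded by a fixed integer $L\ge2$. If $m=N$, the loss is at least $R(N)$, since any protocol can be run on clear records.

Otherwise take $T=K^{1-\eta}$ and $n=\lceil\eta m\rceil$. Then $n\ge4T$ eventually, and Lemma 2.1 gives
$$Np\le\frac{(1+o(1))\,m}{1-\eta},\qquad\frac{N\rho T}{n}=O(K^{1-\eta}\ln K)=o(K).\tag{9}$$
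By Theorem 5.2, the loss is at least $R((1+6\eta)m)-o(\sqrt{K/m})$. Now apply Proposition 3.1 and let $\eta\to0$. In case (a), also let $L\to\infty$.

*Upper bound.* Use Example 1 with
$$p=(1-\eta)\frac mN,\qquad k=\lceil K^{1/d}\ln K\rceil,\qquad h=\frac1{k\ln K},$$
where $d=1$ in case (a). Then $d\ln(1+1/h)=(1+o(1))\ln K$. Hence (3) holds for sufficiently large $\Lambda$.

The miner keeps the reports lying in $[-1,2]^d$ and reduces them modulo one. We choose $\Lambda$ so large that, except with probability $1/m$, these are exactly the reports with narrow noise. Their number is at least $m'=\lfloor(1-2\eta)m\rfloor$, except with probability $e^{-c_\eta m}$. Both exceptional probabilities are $o(\sqrt{K/m})$. We may thus assume that the miner holds $m'$ independent records with density $Af$, where $A$ is convolution with the narrow uniform distribution.

In case (a), the bin probabilities of $Af$ are obtained from those of $f$ by a known stochastic matrix. This matrix is within $2hK=o(1)$ of the identity in the $\ell_1$ operator norm. Applying its inverse to the empirical frequencies gives loss at most $(1+o(1))\sqrt{K/(2\pi m')}$.

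In case (b), $Af$ belongs to $\mathcal F$, since it is an average of translates of $f$. Let $g$ be an estimate of $Af$ with loss at most $(1+o(1))R(m')$. By Bernstein's inequality, $\mathrm{Id}-A$ has $L_1$ operator norm $O(hk)=o(1)$ on trigonometric polynomials of degree $2k$. So $A$ is invertible on this space, and $B=(A^{-1}-\mathrm{Id})\Pi_k$ has operator norm $o(1)$ on $L_1$. The estimate $\hat f=g+Bg$ has integral one, and
$$\hat f-f=(\mathrm{Id}+B)(g-Af)+(\mathrm{Id}-A)(\Pi_kf-f).$$
By (5), its loss is at most $(1+o(1))R(m')+O(k^{-s})$, and $k^{-s}=o(R(m))$.

Proposition 3.1 and the limit $\eta\to0$ complete the proof. ∎

### 5.3 Relative Effectiveness of Perturbing Distributions

We finally return to the setting of [2], in which the noise is additive and privacy is measured at one data density.

**COROLLARY 5.2.** *Fix $\varepsilon>0$ and a variable $X_0$ with a bounded density on $[0,1]^d$. In either case of Theorem 5.3, the following hold.*

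*(a) The minimax loss over all additive perturbations with $I(X_0;X_0+Y)\le\varepsilon$, and all reconstruction algorithms, is $(1+o(1))R(N,\varepsilon)$.*

*(b) Let $Y$ be fixed, with $I(X_0;X_0+Y)<\infty$. For any reconstruction algorithms, the ratio of the worst-case loss to $R(N,\varepsilon)$ tends to infinity.*

PROOF. The perturbation in Theorem 5.3 satisfies the constraint in (a), which gives the upper bound. For the lower bound, use Lemma 2.1(b). Since $\varepsilon$ is fixed, $N/m=O(\ln K)$. Thus (9) still holds with $\rho=2$, and the previous argument applies.

For (b), Lemma 2.1(b) gives $Np=o(m)$ at $T=\sqrt K$. Apply Theorem 5.2 with $n=\lceil\eta m\rceil$, restricting to $f\le2$ in the histogram case. By Proposition 3.1, the ratio is eventually at least $c\eta^{-\gamma}$, where $\gamma=1/2$ or $s/(2s+d)$, and $c$ does not depend on $\eta$. Let $\eta\to0$. ∎

## 6. CONCLUSIONS AND SUMMARY

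We showed that a protocol which limits the leakage of every record can be simulated from a clear subsample, up to a list of transcripts. This gives one lower bound for bounded-loss learning and for distribution estimation, with arbitrary interaction.

For histograms with many bins and for regular smoothness classes, the reduction determines the optimal tradeoff between the metrics of [2], including the leading constant. A fixed level of privacy costs only a logarithmic factor in the number of users. An optimal scheme achieves this by disclosing a few records almost exactly, and Observation 5.1 shows that avoiding such disclosures is polynomially more expensive.

We have not determined the exact constant for non-additive mechanisms whose leakage is limited only on average under the true distribution. Such mechanisms can disclose some values more often than others.

## APPENDIX

We use the following consequence of the $L_1$ Berry–Esseen theorem [9]. A sum of independent centered variables, each bounded by $b$ in absolute value, is within Wasserstein-1 distance $Cb$ of the centered normal law with the same variance.

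### A. Proof of Proposition 3.1

(a) By the normal approximation, the empirical frequency of a bin of probability $\theta_i$ has mean absolute error at most $\sqrt{2\theta_i/(\pi n)}+C/n$. Summing and using $\sum_i\sqrt{\theta_i}\le\sqrt K$ gives loss at most $\sqrt{K/(2\pi n)}+CK/n$.

For the lower bound, consider first $n'\to\infty$ draws from a distribution on $L$ symbols. Apply the local asymptotic minimax theorem [24, Theorem 8.11] at the uniform distribution, where each coordinate has asymptotic variance $(L-1)/L^2$. It shows that the minimax $\ell_1$ error, over all vector-valued estimates, is at least
$$(1-o(1))\sqrt{2(L-1)/(\pi n')}.$$
By the minimax theorem, some prior has Bayes error this large.

Now form $\lfloor K/L\rfloor$ groups of $L$ bins. Give each group mass $L/K$, and each remaining bin mass $1/K$. Draw the distributions within the groups independently from the above prior, with $n'=\lceil(1+\eta)Ln/K\rceil$. The resulting density is at most $L$.

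The group counts are independent of the parameters, and given these counts the groups are independent. Each count is at most $n'$ with probability $1-o(1)$. The Bayes information loss is therefore at least
$$(1-o(1))\cdot\tfrac12\sqrt{2(L-1)/(\pi n')}.$$
Let $\eta\to0$.

(b) The order of $R(n)$ follows from Definition 3.1 and the kernel estimate.

The uniform density is the average of the translates of any $f\in\mathcal F$, so it belongs to $\mathcal F$. With $\theta=1/(1+2\eta)$, it follows that $f'=\theta f+1-\theta\in\mathcal F$. Generate $(1+\eta)n$ records from $f'$, each time using a fresh record from $f$ with probability $\theta$ and a uniform point otherwise. This takes at most $n$ records from $f$, except with exponentially small probability. An estimate $g$ of $f'$ gives the estimate $(g-1+\theta)/\theta$ of $f$, whose error is larger by the factor $1+2\eta$. ∎

### B. Proof of Lemma 3.1

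We estimate every distance $\|f-g_j\|_1$ to within $o(\delta)$. That an $L_1$ distance can be estimated more accurately than the function itself is known from [21, 23]. We need a version with exponential concentration. To cancel the bias we use imaginary noise, a device from [22].

Fix $\kappa>0$ and a kernel $G$ as in (4). Let $J$ be the probability density proportional to $(\sin(\tau u/4)/u)^4$, with $\tau$ so large that $\int|u|J(u)\,du\le\kappa$. The convolution $\Phi=|\cdot|*J$ is entire, and $\big|\Phi(u)-|u|\big|\le\kappa$ for real $u$. Its derivative has exponential type at most $\tau$ and is bounded by one on the real line. Therefore
$$|\Phi'(u+iv)|\le e^{\tau|v|}.\tag{10}$$

Let $f_1,f_2$ be kernel estimates from two disjoint sets of $\lfloor n/2\rfloor$ records. Write $[v]_\Gamma$ for $v$ clipped to $[-\Gamma,\Gamma]$. Define the score
$$\Psi(g)=\int\mathrm{Re}\,\Phi\left(\frac{f_1+f_2-2g}{2\delta}+i\left[\frac{f_1-f_2}{2\delta}\right]_\Gamma\right)dx,$$
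and let $\hat g$ minimize it over the list.

*Bias.* Fix $x$. Put $u=(Gf-g)(x)/\delta$ and $\xi_j=(f_j-Gf)(x)/\delta$. The variables $\xi_1,\xi_2$ are independent and identically distributed, with variance at most $3LC_\kappa^2$. Each is a sum of independent centered terms bounded by $6C_\kappa\delta=o(1)$. By (10), the integrand is Lipschitz in $(\xi_1,\xi_2)$, uniformly in $u$. Replacing the $\xi_j$ by normal variables of the same variance thus changes its expectation by $o(1)$.

For normal variables, the complex variable
$$\Xi=\frac{\xi_1+\xi_2}2+i\,\frac{\xi_1-\xi_2}2$$
has a rotation invariant law. The mean value property gives $E\Phi(u+\Xi)=\Phi(u)$. With $v=\mathrm{Im}\,\Xi$, clipping changes this expectation by at most $E[|v|e^{\tau|v|}\mathbf 1\{|v|>\Gamma\}]$. We choose the constant $\Gamma$ so that this is at most $\kappa$ for all the variances in question. Integrating over $x$ and using (4), we obtain
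$$\big|\,\delta\,E\Psi(g)-\|f-g\|_1\big|\le(3\kappa+o(1))\,\delta,$$
uniformly in $f$ and $g$.

*Fluctuations.* Changing one record changes $f_1$ or $f_2$ by at most $6C_\kappa/n$ in $L_1$. By (10), it changes $\Psi(g)$ by at most $6C_\kappa e^{\tau\Gamma}/(n\delta)$. The bounded differences inequality shows that $\Psi(g)-E\Psi(g)$ is sub-Gaussian with variance parameter $O(1/(n\delta^2))=O(1/K)$. Consequently,
$$E\max_j|\Psi(g_j)-E\Psi(g_j)|=O\big(\sqrt{\ln(2M)/K}\big)=o(1).$$

Combining the two bounds gives
$$E\|f-\hat g\|_1\le\min_j\|f-g_j\|_1+(6\kappa+o(1))\,\delta.$$
Letting $\kappa\to0$ sufficiently slowly proves the lemma. ∎

### C. Proof of Lemma 4.2

Put $y=\max(\bar U,t)$, $H=E(\sqrt U-1)^2$ and $v=\mathrm{Var}\,U\le uT$. By Jensen's inequality, $H\ge(1-\sqrt u)^2$. In particular, $H\ge1/4$ whenever $u\le1/4$.

If $u<t$, then $u<y$, so $\psi(u,y)\le y\le\bar U+t$. Hence $E\psi(u,y)\le2t\le8tH$.

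Now suppose that $u\ge t$. Then $|u-y|\le|u-\bar U|$ and $\psi(u,y)\le(u-y)^2/y$. Separating the cases $\bar U\ge u/2$ and $\bar U<u/2$ gives
$$\psi(u,y)\le\frac{2(u-\bar U)^2}{u}+\frac{4(u-\bar U)^4}{u^2t}.$$
The fourth moment satisfies
$$E(u-\bar U)^4\le\frac{3v^2}{n^2}+\frac{T^2v}{n^3}\le\frac vn(3ut+t^2)\le\frac{4utv}{n}.$$
It follows that $E\psi(u,y)\le18v/(nu)$.

It remains to check that $v/u\le16TH$. If $u\le1/4$, then $v/u\le T\le4TH$. If $u>1/4$, then
$$v/u\le4E(U-1)^2\le4(\sqrt T+1)^2H\le16TH.$$
Thus $E\psi(u,y)\le288\,tH$ in all cases. ∎
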